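\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{The Near-Far Penalty of Linear Reduced-Dimension Multiuser Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many correlators a linear reduced-dimension multiuser detector (RD-MUD) needs to overcome the near-far effect. Suppose that $K$ of $N$ users are active, the gains lie in $[1,D]$, the eigenvalues of the signature Gram matrix are at least $\lambda$, and a unit-gain user has signal-to-noise ratio $\gamma$. The guarantee of Xie, Eldar and Goldsmith requires a number of correlators on the order of the \emph{sum} of $K^2D^2\log N$ and $N\log N/(\lambda\gamma)$. For signatures with crosscorrelations at most $1/(8KD)$, we show that the sum can be replaced by the \emph{minimum}, plus a noise-folding term $N\log N/\gamma$. We then prove that, in the worst case over such systems, no front-end and no linear detector can save more than a further constant factor. These results hold for large $N$, $K\ge2$, $24\le KD\le N^{1/10}$ and $C\log N\le\gamma\le N/(\lambda K^2)$, when one receiver must be reliable for every symbol vector. For uniformly random traffic they hold with $K$ in place of $K^2$ in the number of correlators, to within a factor $O(\log N)$. Finally, we give an explicit system with two active users in which linear detection works with a full matched-filter bank but needs at least $N/1024$ correlators, while decision feedback needs $O(\log N)$.
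\end{abstract}

\section{Introduction}\label{sec:intro}

A multiuser detector separates users who transmit at the same time on different signature waveforms \cite{verdu}. One of its main tasks is to keep strong users from masking weak ones, which is known as the near-far problem. With a full matched-filter (MF) bank and linearly independent signatures, a linear detector can do this: the decorrelator removes interference of any strength, at the price of amplified noise \cite{lupas}.

Xie, Eldar and Goldsmith \cite{xeg,xegj} showed that the MF-bank can be replaced by $M\ll N$ correlators when only $K$ of the $N$ users are active. They analyzed two such reduced-dimension multiuser detectors (RD-MUD): the linear reduced-dimension decorrelating (RDD) detector and the reduced-dimension decision-feedback (RDDF) detector. Let $D$ be the ratio of the largest gain to the smallest, $\lambda$ the smallest eigenvalue of the signature Gram matrix, and $\gamma$ the signal-to-noise ratio (SNR) of the weakest user. For a partial DFT coefficient matrix, the noise parameter $\tau$ of \cite{xeg} satisfies $\tau^2/r_{\min}^2=2(1+\alpha)N\log N/(M\lambda\gamma)$. Hence \cite[Corollary 1]{xeg} guarantees the RDD detector once $M$ is on the order of
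\begin{equation}\label{old}
\Big(K^2D^2+\frac{N}{\lambda\gamma}\Big)\log N .
\end{equation}
This pays both for the near-far ratio, as a single-user detector does, and for noise amplification, as a decorrelator does.

We ask which of these two costs is necessary. When the crosscorrelations are small, simple front-ends avoid either one. Our main result is a family of such systems for which no linear receiver avoids both. For $K\ge2$ and $24\le KD\le N^{1/10}$, it gives the lower bound
\[
M\ge c\,\min\Big\{K^2D^2,\frac{N}{\lambda\gamma}\Big\}\log N
\]
for every linear receiver that is reliable on all symbol vectors. The correlators and the linear filters may be arbitrary, and may depend on the signatures, the gains and the SNR. This determines the worst-case number of correlators up to a constant factor over the SNR range of Corollary~\ref{cor}. Decision feedback avoids both costs, so on these systems its advantage over linear detection holds against every front-end.

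Several earlier results are related. The SNR loss $N/M$ caused by compressing a noisy input is known as noise folding \cite{aeron,folding}. The dependence of thresholding on the power profile was analyzed for Gaussian matrices in \cite{frg}. Thresholding after a random projection of a given dictionary was studied in \cite{rsv}, and front-ends without biorthogonal waveforms in \cite{cxc}. Our upper bounds are simple variants of these analyses and of \cite{xeg}. The closest lower bound that we know is due to Garg, Kleinberg and Peng \cite{gkp}. Building on Alon \cite{alon}, they show that linear filters with fixed thresholds need $\Omega(K^2\log(N/K)/\log K)$ measurements when $N$ is at least of order $K^3$. Their model has a freely chosen matrix, no noise and no near-far ratio. A factor $D^2$ cannot arise in such a model, since known gains can be absorbed into the matrix. It arises here because the receiver compresses signatures that it does not choose.

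Our constructions borrow from dimension reduction. The explicit example uses the spike and Walsh vectors with which Charikar and Sahai \cite{cs} and Lee, Mendel and Naor \cite{lmn} ruled out linear dimension reduction in $\ell_1$. The main construction uses polynomially many Gaussian vectors to gain a full factor $\log N$, as Larsen and Nelson \cite{ln} did for linear Johnson--Lindenstrauss maps.

Section \ref{sec:model} sets up the model, and Sections \ref{sec:fe} and \ref{sec:det} describe the front-ends and detectors. Section \ref{sec:perf} states the bounds, Section \ref{sec:ex} gives the explicit example, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{System Model}\label{sec:model}

We use the synchronous BPSK model of \cite{xeg}. In an orthonormal basis of a space that contains the signatures and the correlating signals, the received waveform is
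\begin{equation}
x=\sum_{n=1}^N r_nb_ns_n+w,\qquad w\sim\mathcal N(0,\sigma^2I).
\end{equation}
The signatures $s_n$ are real unit vectors. They form the columns of a matrix $S$, with Gram matrix $G=S^\top S$. The gains $r_n$ are known to the receiver, and we absorb their signs into the signatures. Write $R=\mathrm{diag}(r_n)$ and $\gamma=1/\sigma^2$. The symbol vector $b\in\{0,\pm1\}^N$ has exactly $K$ nonzero entries, on the active set $\mathcal I$.

For $D\ge1$ and $0<\lambda\le1$, let $\mathcal C(N,K,D,\lambda)$ be the class of systems $(S,R)$ with
\begin{equation}\label{class}
1\le r_n\le D,\qquad \lambda_{\min}(G)\ge\lambda,\qquad \max_{n\ne l}|[G]_{nl}|\le\frac1{8KD}.
\end{equation}
The last condition limits the interference at each MF output to $1/8$. Thus even single-user matched filters are reliable once $\gamma$ exceeds a large multiple of $\log N$, and any further difficulty is caused by reducing the number of correlators. Small $\lambda$ is compatible with small crosscorrelations. It occurs when the signatures nearly lie in a space of dimension less than $N$, as in an overloaded system.

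Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $e_n$ is a standard basis vector. The letters $c,C$ denote positive absolute constants. ``Large $N$'' means that $N$ exceeds an absolute constant.

\section{RD-MUD Front-Ends}\label{sec:fe}

A front-end with $M$ correlators outputs $y=\Phi x$, where $\Phi$ is any real matrix with $M$ rows. A complex correlator counts as two real ones. We denote the row space of $\Phi$ by $E$, so that $\dim E\le M$.

The lower bounds allow every $\Phi$. The upper bounds use two designs of the form $y=\Pi\tilde x$, where $\Pi\in\RR^{M\times N}$ and
\begin{equation}\label{common}
\tilde x=\sum_n\tilde r_nb_n\tilde s_n+\tilde w\in\RR^N
\end{equation}
is a linear function of $x$. In both designs the $\tilde s_n$ are unit vectors with crosscorrelations at most $1/(8K\tilde D)$, the $\tilde r_n$ lie in $[1,\tilde D]$, and $\tilde w$ is Gaussian with covariance at most $\nu^2I$.
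\begin{itemize}
\item The \emph{matched} front-end takes $\tilde x$ to be the projection of $x$ onto the span of the signatures. Here $\tilde s_n=s_n$, $\tilde r_n=r_n$, $\tilde D=D$ and $\nu^2=1/\gamma$.
\item The \emph{equalized} front-end takes $\tilde x=R^{-1}G^{-1}S^\top x$. It is the biorthogonal front-end of \cite{xeg} with each biorthogonal waveform divided by its user's gain. Here $\tilde s_n=e_n$, $\tilde r_n=\tilde D=1$ and $\nu^2=1/(\lambda\gamma)$.
\end{itemize}

\section{RD-MUD Detectors}\label{sec:det}

\subsection{Linear detectors}

A linear detector computes one linear function of $y$ for each user. These statistics have the form $z_n=f_n^\top x$ with $f_n\in E$. The $K$ users with the largest $|z_n|$ are declared active, and their symbols may then be decided by any rule. We count the active set as correctly detected when
\begin{equation}\label{rank}
\min_{n\in\mathcal I}|z_n|>\max_{n\notin\mathcal I}|z_n|.
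\end{equation}
A front-end followed by such a detector is a \emph{linear receiver}.

This class contains the RDD, RD-MMSE and RD-LS detectors of \cite{xegj}, with or without noise whitening. Our lower bounds also cover detectors that compare each $|z_n|$ with a fixed threshold $\xi_n>0$, because their success implies (\ref{rank}) for the statistics $z_n/\xi_n$. With the front-ends (\ref{common}), the RDD detector uses $z_n=\la\Pi\tilde s_n,y\ra$ and decides each symbol by the sign of $z_n$.

\subsection{Decision-feedback detector}

The RDDF detector \cite{xeg} runs for $K$ rounds. In each round it computes the RDD statistics of the current residual, which is initially $y$. It selects the user $n$ with the largest $|z_n|$, sets $\hat b_n=\mathrm{sgn}(z_n)$, and subtracts $\tilde r_n\hat b_n\Pi\tilde s_n$ from the residual.

\section{Performance Limits of RD-MUD}\label{sec:perf}

Let $P_e(b)$ be the probability that the active set or a symbol is detected incorrectly when $b$ is sent. Let $P_e^{\max}$ be its maximum over $b$, which is the quantity bounded in \cite[Theorem 1]{xeg}. Let $\bar P_e$ be its average over a uniformly random $b$. We begin with what can be achieved.

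\begin{thm}\label{thm:upper}
Let $N$ be large and $M\le N$. For every system in $\mathcal C(N,K,D,\lambda)$, there is a matrix $\Pi$ that gives $P_e^{\max}\le1/N$ in each of the following cases:
\begin{enumerate}
\item[(a)] matched front-end and RDD detector, if $M\ge C(K^2D^2+N/\gamma)\log N$;
\item[(b)] equalized front-end and RDD detector, if $M\ge C(K^2+N/(\lambda\gamma))\log N$;
\item[(c)] matched front-end and RDDF detector, if $M\ge C(K^2+N/\gamma)\log N$.
\end{enumerate}
If only $\bar P_e\le1/N$ is required, then $K^2$ can be replaced by $K$ in (a) and (b).
\end{thm}

The next theorem is the main result. It shows that no linear receiver can combine the advantages of (a) and (b) on every system.

\begin{thm}\label{thm:lower}
Let $N$ be large, $K\ge2$, $24\le KD\le N^{1/10}$ and $0<\lambda\le1$. There is a system in $\mathcal C(N,K,D,\lambda)$ for which the following holds at every SNR $\gamma>0$, for every linear receiver with $M$ correlators.
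\begin{enumerate}
\item[(a)] If $P_e^{\max}\le1/10$, then
\begin{equation}\label{main}
M\ge c\,\min\Big\{K^2D^2,\frac N{\lambda\gamma}\Big\}\log N .
\end{equation}
\item[(b)] If $\bar P_e\le10^{-4}$, then $M\ge c\,\min\{KD^2,N/(\lambda\gamma)\}$. This remains true if the receiver is drawn at random, independently of $b$ and $w$.
\end{enumerate}
\end{thm}

In the proof, each signature has a \emph{shared} part, in a low-dimensional space common to all users, and a \emph{private} part of energy $\lambda$. We show that a linear receiver effectively has convex decision regions for the weak users. If it tolerates every pattern of $K-1$ strong users, it must therefore tolerate every convex combination of these patterns, although such combinations are never transmitted. When $M\le cK^2D^2\log N$, one such combination cancels everything that the front-end sees of a weak user's shared part. The receiver must then identify that user from private parts alone, which costs order $N\log N/(\lambda\gamma)$ correlators. The main difficulty is that the cancelling users have private parts too, and these could reveal the weak user's identity. Lemma~\ref{lem:key} controls this leakage for all front-ends at once.

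Let $M^*$ be the least $M$ such that every system in $\mathcal C(N,K,D,\lambda)$ has a linear receiver with $M$ correlators and $P_e^{\max}\le1/10$. Define $\bar M^*$ in the same way, with the requirement $\bar P_e\le10^{-4}$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:lower}, and for $C\log N\le\gamma\le N/(\lambda K^2)$,
\begin{equation}\label{minimax}
M^*=\Theta\Big(\Big[\frac N\gamma+\min\Big\{K^2D^2,\frac N{\lambda\gamma}\Big\}\Big]\log N\Big),
\end{equation}
with absolute implied constants. Moreover, $cV\le\bar M^*\le CV\log N$, where $V=N/\gamma+\min\{KD^2,N/(\lambda\gamma)\}$.
\end{corollary}

Thus on this class (\ref{old}) can be improved to (\ref{minimax}) and no further. The required number of correlators grows with $D^2$ until $D^2$ reaches $N/(K^2\lambda\gamma)$, and then stops growing. For $\gamma>N/(\lambda K^2)$ our upper bound contains an additional term $K^2\log N$, which we do not match.

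\section{An Explicit Example}\label{sec:ex}

A simpler system allows $KD$ up to order $\sqrt N$, at the cost of the logarithm in the first term of (\ref{main}). Let $N=2H$, with $H$ a power of two, and let $v_1,\dots,v_H$ be the orthonormal Walsh basis of $\RR^H$. In $\RR^H\oplus\RR^H$, assign to $H$ strong users with gain $D$ and to $H$ weak users with gain $1$ the respective signatures
\begin{equation}\label{walsh}
s_i=(e_i,\,0),\qquad t_j=\big((1-\lambda)v_j,\ \sqrt{2\lambda-\lambda^2}\,e_j\big).
\end{equation}
Each group is orthonormal, all crosscorrelations are at most $H^{-1/2}$, and the eigenvalues of $G$ are $\lambda$ and $2-\lambda$.

\begin{thm}\label{thm:walsh}
Let $K\ge2$ and $8KD\le\sqrt H$. The system (\ref{walsh}) belongs to $\mathcal C(N,K,D,\lambda)$, and every linear receiver for it with $P_e^{\max}\le1/10$ has
\[
M\ge\min\Big\{\frac{(K-1)^2D^2}2,\ \frac{N\log(N/8)}{32\lambda\gamma}\Big\}.
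\]
\end{thm}

For instance, take $K=2$, $D=\sqrt H/16$, $\gamma=N$ and $\lambda=1/N$, with $N$ large. Ranking the outputs of the full MF-bank is reliable. By Theorem~\ref{thm:upper}(c), so is the RDDF detector with $O(\log N)$ correlators. Yet every linear receiver needs at least $N/1024$ correlators.

\section{Conclusions}\label{sec:concl}

For signatures with small crosscorrelations, a linear RD-MUD can avoid the near-far penalty or the noise amplification of the decorrelator, but on some systems it cannot avoid both. In the range of Corollary~\ref{cor}, choosing the better of two simple front-ends is minimax optimal up to a constant factor. We have not optimized the constants, and the one obtained in (\ref{main}) is very small. Two logarithmic gaps remain, for random traffic and for $KD>N^{1/10}$. The exact order for $\gamma>N/(\lambda K^2)$ is also left open.

\appendices

\section{Proof of Theorem \ref{thm:upper}}

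Let $\Pi$ have independent $\mathcal N(0,1/M)$ entries. The bound $\Pr\{|\chi^2_M/M-1|>t\}\le2e^{-Mt^2/8}$ and polarization give, for fixed vectors $p,q$ and $0<t\le1$,
\begin{equation}\label{jl}
\Pr\big\{|\la\Pi p,\Pi q\ra-\la p,q\ra|>t\|p\|\|q\|\big\}\le4e^{-Mt^2/8}.
\end{equation}
In every case of the theorem, $N\ge M\ge C(1+N\nu^2)\log N$. In particular, $\nu^2\le1/(C\log N)$.

The noise in $z_n$ is $\zeta_n=\la\Pi\tilde s_n,\Pi\tilde w\ra$. We have $\|\tilde w\|\le2\nu\sqrt N$ and $\max_n|\la\tilde s_n,\tilde w\ra|\le1/10$, except with probability $e^{-N/2}+2Ne^{-1/(200\nu^2)}$. Condition on such a $\tilde w$ and apply (\ref{jl}) with $t=\min\{1,1/(20\nu\sqrt N)\}$. For $C$ large, the probability over $(\Pi,\tilde w)$ that $\max_n|\zeta_n|>1/5$ is then at most $1/(4N)$. By Markov's inequality, with probability at least $3/4$ the matrix $\Pi$ satisfies
\begin{equation}\label{noise}
\Pr\{\max_n|\zeta_n|>1/5\mid\Pi\}\le1/N .
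\end{equation}

For (a) and (b), apply (\ref{jl}) to all pairs $\tilde s_n,\tilde s_l$ with $t=1/(8K\tilde D)$. With probability at least $3/4$, the Gram matrix of the vectors $\Pi\tilde s_n$ differs from $I$ by at most $1/(4K\tilde D)$ in every entry. Fix a $\Pi$ that has this property and satisfies (\ref{noise}). Whenever $\max_n|\zeta_n|\le1/5$, we have $|z_n-\tilde r_nb_n|\le1/4+1/5<1/2$ for all $n$ and $b$, so the RDD detector is correct.

For (c), take $t=1/(8K)$, so that the entries differ from those of $I$ by at most $1/(4K)$. Suppose that $\max_n|\zeta_n|\le1/5$ and that all earlier rounds were correct. Let $\mathcal J$ be the set of remaining active users and $r\ge1$ their largest gain. Each statistic is within $r/4+1/5<r/2$ of $r_nb_n1\{n\in\mathcal J\}$. The largest magnitude therefore exceeds $r/2$, and any statistic this large belongs to a user in $\mathcal J$ and has the correct sign. Induction over the rounds proves (c).

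For $\bar P_e$, fix $b$ and a vector $\tilde w$ satisfying the two bounds above. Then $\|\tilde x\|^2\le4K\tilde D^2+8N\nu^2$ and $|\la\tilde s_n,\tilde x\ra-\tilde r_nb_n|\le1/8+1/10$. If $M\ge C(K\tilde D^2+N\nu^2)\log N$, then (\ref{jl}) gives $\max_n|z_n-\la\tilde s_n,\tilde x\ra|\le1/10$, except with probability $1/(2N)$. The error probability averaged over $(b,\tilde w,\Pi)$ is thus at most $1/N$, and some $\Pi$ does at least as well as the average. \hfill$\square$

\section{Decision Regions and Proof of Theorem \ref{thm:walsh}}

From now on there are $H$ strong users, with gain $D$ and signatures $s_i$, and $H$ weak users, with gain $1$ and signatures $t_j$. We write $f_j$ and $z_j$ for the filter and statistic of weak user $j$. Changing the sign of a filter does not affect (\ref{rank}), so we assume $\alpha_j\triangleq f_j^\top t_j\ge0$.

\begin{lemma}\label{lem:pair}
Let $j\ne k$ be weak users with $\alpha_k\le\alpha_j$, and let $x_0$ be any vector. Suppose that $|z_j|>|z_k|$ at both inputs $x_0\pm t_j$, and that $|z_k|>|z_j|$ at both inputs $x_0\pm t_k$. Then $|f_j^\top x_0|<\alpha_j$.
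\end{lemma}
\begin{proof}
Put $a=|f_j^\top x_0|$ and $a'=|f_k^\top x_0|$. Add each pair of inequalities and use $|p+q|+|p-q|=2\max\{|p|,|q|\}$. This gives $\max\{a,\alpha_j\}>a'$ and $\max\{a',\alpha_k\}>a$. If $a\ge\alpha_j$, then $a>a'$ and $a\ge\alpha_k$, which contradicts the second inequality.
\end{proof}

\begin{lemma}\label{lem:fano}
Let $p_1,\dots,p_m$ satisfy $\sum_jp_jp_j^\top\preceq\beta I$, with $m\ge16$. If a uniformly random index $j$ can be identified from $\Phi(p_j+w)$ with probability at least $1/2$, then $M\ge m\log m/(2\beta\gamma)$.
\end{lemma}
\begin{proof}
Let $P_E$ be the orthogonal projection onto $E$. The mutual information between $j$ and $P_E(p_j+w)$ is at most the average divergence from the law of $P_Ew$. This average is $\frac\gamma{2m}\sum_j\|P_Ep_j\|^2\le\gamma\beta M/(2m)$. By Fano's inequality, the mutual information is at least $\frac12\log m-\log2\ge\frac14\log m$.
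\end{proof}

\begin{lemma}\label{lem:cancel}
Let $K\ge2$ and $H\ge\max\{64,K\}$, and consider a linear receiver with $P_e^{\max}\le1/10$. Suppose that for each $j$ in a set $J$ of at least $H/2$ weak users there are vectors $c_j=(c_{ji})_i\in\RR^H$ and $p_j$ with
\[
\|c_j\|_\infty\le D,\qquad\|c_j\|_1\le(K-1)D,\qquad t_j-\sum_ic_{ji}s_i-p_j\perp E .
\]
If $\sum_{j\in J}p_jp_j^\top\preceq\beta I$, then $M\ge H\log(H/4)/(8\beta\gamma)$.
\end{lemma}
\begin{proof}
For each weak user $j$, define
\[
\Omega_j=\{x:\ f_j^\top x>|f_l^\top x|\ \text{for all weak users } l\ne j\}.
\]
These sets are convex and disjoint, and membership in them depends only on $\Phi x$. Let $k$ be a weak user with the smallest $\alpha_k$, and fix $j\ne k$. For $a\in\RR^H$, put
\[
F_j(a)=\Pr\Big\{t_j-\sum_ia_is_i+w\in\Omega_j\Big\}.
\]

First let $a$ have exactly $K-1$ nonzero entries, each equal to $\pm D$, and put $x_0=w-\sum_ia_is_i$. The four inputs $x_0\pm t_j$ and $x_0\pm t_k$ are received signals for valid symbol vectors. With probability at least $3/5$, condition (\ref{rank}) holds for all four. On this event Lemma~\ref{lem:pair} gives $f_j^\top(x_0+t_j)>0$, and (\ref{rank}) then gives $x_0+t_j\in\Omega_j$. Hence $F_j(a)\ge3/5$.

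By Pr\'ekopa's theorem \cite{prekopa}, the Gaussian measure of a translate of a convex set is a log-concave function of the translation. Thus $F_j\ge3/5$ on the convex hull of these vectors $a$, which is $\{a:\|a\|_\infty\le D,\ \|a\|_1\le(K-1)D\}$. Taking $a=c_j$ gives $\Pr\{p_j+w\in\Omega_j\}\ge3/5$ for all $j\in J\setminus\{k\}$. Now apply Lemma~\ref{lem:fano} with $m=|J\setminus\{k\}|\ge H/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walsh}]
Membership in the class follows from the properties listed after (\ref{walsh}). Suppose that $M\le(K-1)^2D^2/2$. Let $P$ be the orthogonal projection of $\RR^H$ onto the span of the first blocks of the rows of $\Phi$. Since $\sum_j\|Pv_j\|^2\le M$, at least $H/2$ indices satisfy $\|Pv_j\|^2\le2M/H$.

For these indices put $c_j=(1-\lambda)Pv_j$ and $p_j=(0,\sqrt{2\lambda-\lambda^2}\,e_j)$. Then $\|c_j\|_\infty\le1$ and $\|c_j\|_1\le\sqrt{2M}\le(K-1)D$. Moreover,
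\[
t_j-\sum_ic_{ji}s_i-p_j=\big((1-\lambda)(I-P)v_j,\,0\big)\perp E .
\]
Lemma~\ref{lem:cancel} with $\beta=2\lambda$ gives the second term of the minimum.
\end{proof}

\section{The System of Theorem \ref{thm:lower}}\label{app:sys}

\subsection{Construction}

Put $H=\lfloor N/2\rfloor$ and $L=\lceil400K^2D^2\log N\rceil$, so that $L=O(N^{1/5}\log N)$. Let $\mu$ be the standard Gaussian measure on $\RR^L$. A \emph{quadratic set} is a set $\{q>0\}$, where $q$ is a polynomial of degree at most two. We choose two samples $g_1,\dots,g_H$ and $g_1',\dots,g_H'$ in $\RR^L$, with empirical measures $\mu_s$ and $\mu_w$, that have the following properties.
\begin{enumerate}
\item[(P1)] All squared norms lie in $[L/2,2L]$.
\item[(P2)] The $2H$ unit vectors $u_i=g_i/\|g_i\|$ and $v_j=g_j'/\|g_j'\|$ have pairwise inner products at most $1/(8KD)$ in magnitude.
\item[(P3)] The eigenvalues of $H^{-1}\sum_ig_ig_i^\top$ and of $H^{-1}\sum_jg_j'g_j'^\top$ lie in $[1/2,2]$.
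\item[(P4)] On every intersection of three quadratic sets, $\mu_s$ and $\mu_w$ differ from $\mu$ by at most $\delta\triangleq CL/\sqrt N$.
\end{enumerate}

Independent samples from $\mu$ have these properties with positive probability. Indeed, (P1)--(P3) hold with probability tending to one, by the chi-square bound, the bound $\Pr\{|\la u,u'\ra|>t\}\le2e^{-Lt^2/2}$ for independent uniform unit vectors, and the singular value bounds for Gaussian matrices \cite[Ch.~4]{vershynin}. Quadratic sets have VC dimension at most $\binom{L+2}2$, so their triple intersections have VC dimension $O(L^2)$. For a class of VC dimension $d$, the expected maximal deviation of the empirical measure of $H$ samples is $O(\sqrt{d/H})$ \cite[Sec.~8.3]{vershynin}. By Markov's inequality, (P4) therefore holds with probability at least $1/2$.

The signatures in $\RR^L\oplus\RR^H\oplus\RR^H$ are
\begin{equation}\label{hard}
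s_i=\big(\sqrt{1-\lambda}\,u_i,\ \sqrt\lambda\,e_i,\ 0\big),\qquad
t_j=\big(\sqrt{1-\lambda}\,v_j,\ 0,\ \sqrt\lambda\,e_j\big).
\end{equation}
If $N$ is odd, add one user with gain $1$ and a signature orthogonal to all the others. We have $G\succeq\lambda I$, so by (P2) the system is in $\mathcal C(N,K,D,\lambda)$.

Call a bounded function $F\ge0$ on $\RR^L$ \emph{admissible} if $\{F>t\}$ is a quadratic set for every $t\ge0$. Writing $F=\int_0^\infty1\{F>t\}\,dt$, we see from (P4) that admissible functions $F_1,F_2,F_3$ satisfy
\begin{equation}\label{transfer}
\Big|\int F_1F_2F_3\,d(\mu_s-\mu)\Big|\le\delta\,\|F_1\|_\infty\|F_2\|_\infty\|F_3\|_\infty .
\end{equation}
The same holds for $\mu_w$. The constant function $1$ is admissible.

\subsection{Cancelling the shared parts}

\begin{lemma}\label{lem:key}
There is an absolute constant $c_1>0$ such that the following holds for large $N$. For every orthogonal projection $P$ of $\RR^L$ with rank at most $M_0\triangleq c_1K^2D^2\log N$, there are a set $J$ of at least $H/2$ indices and vectors $c_j\in\RR^H$, $j\in J$, with
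\[
Pv_j=\sum_ic_{ji}u_i,\qquad\|c_j\|_\infty\le1,\qquad\|c_j\|_1\le\frac{KD}2,\qquad\sum_{j\in J}c_jc_j^\top\preceq81I .
\]
\end{lemma}

The $\ell_1$ bound alone reflects the known size of the ball inside a Gaussian polytope \cite{gluskin}. The last bound is the one that controls the leakage. To obtain both, we weight the sample points by a likelihood ratio, a device also used in source coding \cite{scp}.

\begin{proof}
Put $\rho=12/(KD)$, $B=N^{1/40}$ and $\eta=N^{-1/4}$. Then $N^{-1/10}\le\rho\le1/2$. Since $\delta=O(N^{-3/10}\log N)$, for large $N$ we have
\begin{equation}\label{sizes}
\delta B^2\le\rho^2,\qquad 2\delta B\sqrt{2L}+Be^{-L}+\eta\le\rho .
\end{equation}

\emph{Step 1: a Gaussian kernel.} Let $m$ be the rank of $P$. The density of $\mathcal N(\rho Pa,I-\rho^2P)$ with respect to $\mu$ is the Mehler kernel
\[
\kappa(a,g)=(1-\rho^2)^{-m/2}\exp\Big(\frac{2\rho\la Pa,g\ra-\rho^2\|Pa\|^2-\rho^2\|Pg\|^2}{2(1-\rho^2)}\Big).
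\]
Choose coordinates in which $P$ is diagonal. The integral operator with kernel $\kappa$ on $L^2(\mu)$ is then diagonal in the Hermite basis. Its eigenvalue is $\rho^\ell$ on a Hermite polynomial of degree $\ell$ that depends only on $Pg$, and zero on the others \cite[Ch.~4]{janson}. The kernel $\kappa_o(a,g)=[\kappa(a,g)-\kappa(a,-g)]/2$ keeps only the odd degrees, so its operator norm is at most $\rho$. It also satisfies
\begin{equation}\label{mean}
\int\kappa_o(a,g)\,g\,d\mu(g)=\rho Pa .
\end{equation}

\emph{Step 2: truncation.} Let $\mathcal A=\{a:\|Pa\|^2<4M_0\}$ and $J=\{j:g_j'\in\mathcal A\}$. Markov's inequality gives $\mu(\mathcal A)\ge3/4$, so $|J|\ge H/2$ by (P4). For $a\in\mathcal A$ and $p\ge1$, dropping the negative terms in the exponent of $\kappa$ gives
\[
\int\kappa(a,g)^p\,d\mu(g)\le(1-\rho^2)^{-pM_0/2}\exp\Big(\frac{2p^2\rho^2M_0}{(1-\rho^2)^2}\Big)\le e^{5p^2\rho^2M_0}.
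\]
Since $\rho^2M_0=144c_1\log N$, we can fix $c_1$ so that this is at most $N^{1/2}$ for $p=42$. With $\bar\kappa=\min\{\kappa,B\}$, it follows that
\[
\int(\kappa-\bar\kappa)^2\,d\mu(g)\le B^{-40}\int\kappa^{42}\,d\mu(g)\le\eta^2\qquad(a\in\mathcal A).
\]
Define
\[
q(a,g)=1_{\mathcal A}(a)\,\frac{\bar\kappa(a,g)-\bar\kappa(a,-g)}2,\qquad Q_{ji}=\frac{q(g_j',g_i)}H .
\]
For $a\in\mathcal A$ we then have
\begin{equation}\label{trunc}
\|q(a,\cdot)-\kappa_o(a,\cdot)\|_{L^2(\mu)}\le\eta .
\end{equation}
The function $1_{\mathcal A}$ is admissible, and $\bar\kappa(a,\pm g)$ is admissible in either variable. By (\ref{transfer}) and (\ref{sizes}),
\begin{equation}\label{rows}
\sum_i|Q_{ji}|\le1+\delta B\le2,\qquad|Q_{ji}|\le B/H .
\end{equation}

\emph{Step 3: the norm of $Q$.} The kernel $q$ defines three operators, each by integration over $g$:
\[
T_0:L^2(\mu)\to L^2(\mu),\qquad T_1:L^2(\mu_s)\to L^2(\mu),\qquad T_2:L^2(\mu_s)\to L^2(\mu_w).
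\]
Note that $\|T_2\|=\|Q\|$. By (\ref{trunc}), the kernels $q$ and $1_{\mathcal A}\kappa_o$ differ by at most $\eta$ in Hilbert--Schmidt norm. Hence $\|T_0\|\le\rho+\eta\le2\rho$.

The kernels of $T_0T_0^*$ and $T_1T_1^*$ are the integrals of $q(a,\cdot)q(a',\cdot)$ against $\mu$ and $\mu_s$. This product is the average of four signed products of admissible functions, so by (\ref{transfer}) the two kernels differ pointwise by at most $\delta B^2$. Similarly, the kernels of $T_1^*T_1$ and $T_2^*T_2$ are the integrals of $q(\cdot,g)q(\cdot,\tilde g)$ against $\mu$ and $\mu_w$, and they differ by at most $\delta B^2$. On a probability space, a pointwise bound on a kernel also bounds its operator norm. Therefore
\begin{equation}\label{Qnorm}
\|Q\|^2\le\|T_1\|^2+\delta B^2\le\|T_0\|^2+2\delta B^2\le9\rho^2 .
\end{equation}

\emph{Step 4: approximate cancellation.} Fix $a\in\mathcal A$ and a unit vector $\theta$. Let $\ell(g)$ be $\la\theta,g\ra$ clipped to $[-\sqrt{2L},\sqrt{2L}]$. By (P1), clipping changes no value at the sample points. The positive and negative parts of $\ell$ are admissible, so (\ref{transfer}) gives
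\[
\Big|\int q(a,\cdot)\,\ell\,d(\mu_s-\mu)\Big|\le2\delta B\sqrt{2L}.
\]
Removing the clipping changes the integral against $\mu$ by at most $Be^{-L}$. Replacing $q$ by $\kappa_o$ then changes it by at most $\eta$, by (\ref{trunc}) and Cauchy--Schwarz. Since $\theta$ is arbitrary, (\ref{mean}) and (\ref{sizes}) show that
\[
\epsilon_j\triangleq Pg_j'-\rho^{-1}\sum_iQ_{ji}g_i\quad\text{satisfies}\quad\|\epsilon_j\|\le1\qquad(j\in J).
\]

\emph{Step 5: exact cancellation.} By (P3), there is $d_j\in\RR^H$ with $\sum_id_{ji}g_i=\epsilon_j$ and $\|d_j\|^2\le2/H$. Thus $\|d_j\|_1\le\sqrt2$, and the matrix with rows $d_j$ has Frobenius norm at most $\sqrt2$. Set
\[
c_{ji}=\big(\rho^{-1}Q_{ji}+d_{ji}\big)\frac{\|g_i\|}{\|g_j'\|}.
\]
Then $\sum_ic_{ji}u_i=Pv_j$. By (P1), $\max_i\|g_i\|/\min_j\|g_j'\|\le2$. So (\ref{rows}) gives, for large $N$,
\[
\|c_j\|_1\le2\Big(\frac2\rho+\sqrt2\Big)\le\frac6\rho=\frac{KD}2,\qquad
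\|c_j\|_\infty\le2\Big(\frac B{\rho H}+\sqrt{\frac2H}\Big)\le1 .
\]
By (\ref{Qnorm}), the matrix with rows $c_j$ has operator norm at most $2(3+\sqrt2)\le9$.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}

We use the system (\ref{hard}). Let $P$ and $P'$ be the orthogonal projections onto the spans of the first blocks and of the third blocks, respectively, of the rows of $\Phi$. Both have rank at most $M$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
If $M>M_0$, then (\ref{main}) holds. Otherwise take $J$ and $c_j$ from Lemma~\ref{lem:key}, and note that $KD/2\le(K-1)D$. With $p_j=\sqrt\lambda\,(0,-c_j,e_j)$, we have
\[
t_j-\sum_ic_{ji}s_i-p_j=\big(\sqrt{1-\lambda}\,(I-P)v_j,\,0,\,0\big)\perp E,\qquad\sum_{j\in J}p_jp_j^\top\preceq82\lambda I .
\]
Lemma~\ref{lem:cancel} gives $M\ge H\log(H/4)/(656\lambda\gamma)$, which implies (\ref{main}).
\end{proof}

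\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
A random receiver has a realization whose $\bar P_e$ is at most the average, so we may assume that the receiver is fixed. By (P1) and (P3), $\sum_j\|Pv_j\|^2\le4HM/L$. Also $\sum_j\|P'e_j\|^2\le M$. Hence there is a set $J$ of at least $H/2$ weak users with
\begin{equation}\label{small}
\|Pv_j\|^2\le16M/L,\qquad\|P'e_j\|^2\le4M/H .
\end{equation}

Draw two distinct users $j,k$ uniformly from all $N$ users. Then draw $K-1$ other users and their symbols uniformly, and let $x_0$ be the signal of these $K-1$ users plus noise. Adding user $j$ or user $k$ with either sign gives four inputs, whose error probabilities sum to $4\bar P_e$ on average. For large $N$, both $j$ and $k$ lie in $J$ with probability at least $1/20$. We can therefore fix $j,k\in J$ for which the sum is at most $80\bar P_e<1/64$. Name them so that $\alpha_k\le\alpha_j$, and write $f=f_j$. Lemma~\ref{lem:pair} gives
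\begin{equation}\label{quiet}
\Pr\{|f^\top x_0|\ge\alpha_j\}<1/64 .
\end{equation}
In particular, $\alpha_j>0$.

Let $f^{(1)}$ be the first block of $f$, and put
\[
\tau=\frac{\sqrt{1-\lambda}\,\|f^{(1)}\|}{3\sqrt L}-2\sqrt{\frac\lambda H}\,\|f\| .
\]
A standard Gaussian exceeds $1/2$ in magnitude with probability more than $0.61$. By (P4) and (P1), at least $0.6H$ indices $i$ therefore satisfy $|\la f^{(1)},u_i\ra|\ge\|f^{(1)}\|/(3\sqrt L)$. At most $H/4$ entries of the second block of $f$ exceed $2\|f\|/\sqrt H$ in magnitude. Thus at least $0.35H\ge(N-2)/6$ strong users have $|f^\top s_i|\ge\tau$.

The fraction of such users among the $K-1$ interferers has mean at least $1/6$, so it is at least $1/12$ with probability at least $1/12$. Condition on a set of interferers for which this happens. Then $Z=f^\top x_0$ is a sum of independent Rademacher and Gaussian terms. With $\tau_+=\max\{\tau,0\}$, it satisfies
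\[
\EE Z^2\ge\frac{\|f\|^2}\gamma+\frac{KD^2\tau_+^2}{24},\qquad\EE Z^4\le3(\EE Z^2)^2 .
\]
By the Paley--Zygmund inequality, $Z^2\ge\EE Z^2/4$ with conditional probability at least $3/16$. Since $\frac1{12}\cdot\frac3{16}=\frac1{64}$, comparison with (\ref{quiet}) gives $\|f\|\le2\alpha_j\sqrt\gamma$ and $\tau\le10\alpha_j/(D\sqrt K)$.

Finally, $f\in E$, so (\ref{small}) yields
\begin{align*}
\alpha_j=f^\top t_j&\le4\sqrt{\frac{(1-\lambda)M}L}\,\|f^{(1)}\|+2\sqrt{\frac{\lambda M}H}\,\|f\|\\
&=\sqrt M\Big(12\tau+26\sqrt{\frac\lambda H}\,\|f\|\Big)
\le\alpha_j\sqrt M\Big(\frac{120}{D\sqrt K}+52\sqrt{\frac{\lambda\gamma}H}\Big).
\end{align*}
Dividing by $\alpha_j$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bounds, use the better of Theorem~\ref{thm:upper}(a) and (b), together with $K^2\le N/(\lambda\gamma)$. The resulting number of correlators is at most $N$, because $KD\le N^{1/10}$ and $\gamma$ is at least a large multiple of $\log N$.

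For the lower bounds, the class also contains the system with orthonormal signatures and unit gains. Suppose that a receiver for it has $\bar P_e\le1/10$. By averaging, we can fix $K-1$ active users, their symbols, and the symbol of the last active user, so that the error probability is at most $1/10$ when this last user is uniform among the other $N-K+1$. Subtracting the known signals and applying Lemma~\ref{lem:fano} with $\beta=1$ gives $M\ge cN\log N/\gamma$. Both $M^*$ and $\bar M^*$ obey this bound and the corresponding bound of Theorem~\ref{thm:lower}. Each is therefore at least half the sum of its two bounds.
\end{proof}

\end{document}
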